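# Near-optimal sampling for inf-convolution BV models in planar dynamic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately an image sequence on the unit disc can be recovered from $N$ tomographic views taken $m$ at a time. The prior is a unit bound on an infimal convolution of decoupled space-time total variations, with constant spatial and temporal weights $(a_i,b_i)$ such that $a_1=\min_i a_i$ and $b_1\le Na_1$. Over all choices of angles and all methods, the smallest worst-case $L^1$ error from exact data is then of order $1/\min_i(ma_i+\sqrt{Na_1b_i})$. The variational model attains this order with one explicit schedule of angles that does not depend on the weights. We also determine the effect of small deterministic noise. For bounded sequences of bounded variation observed one view at a time, the optimal $L^p$ error is $N^{-1/(2p)}$, whereas golden-angle sampling gives $N^{-\min\{1/3,1/(2p)\}}$, both up to logarithms. On this class the golden angle is therefore near-optimal exactly when $p\ge3/2$.

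**Key words.** Dynamic Tomography, Infimal Convolution Total Variation, Optimal Recovery, Golden-Angle Sampling

**AMS subject classifications.** 44A12, 65R32, 68U10, 94A20

## 1. Introduction.

This paper is concerned with the accuracy of variational methods in dynamic tomography. The unknown is an image sequence $u(t,x)$ on $Q=\mathcal T\times\Omega$, and the data $g$ are projections of its frames. A reconstruction is obtained from a problem of the form

$$\inf_u\ \mathcal H(\mathcal Au,g)+\mathcal N(u),\tag{1.1}$$

with forward operator $\mathcal A$, fitting term $\mathcal H$ and regularizer $\mathcal N$. A scanner often sees too few directions at any one time to recover a frame on its own, so the regularizer has to carry information between frames.

A natural choice that allows edges is the decoupled total variation $a\Phi+b\Psi$, where

$$\Phi(u)=\int_{\mathcal T}\mathrm{TV}_x(u)(t)\,dt,\qquad \Psi(u)=\int_\Omega \mathrm{TV}_t(u)(x)\,dx.\tag{1.2}$$

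The ratio $b/a$ expresses how slowly the scene is expected to change, and it is rarely known. Holler and Kunisch [8] proposed to combine several space-time ratios by infimal convolution. Bergounioux and Papoutsellis [3] studied this construction for the functionals (1.2), with time dependent weights. They proved well-posedness and derived optimality conditions, in particular when the full Radon transform is measured at every time. Related regularizers are used in undersampled dynamic MRI [15], and the choice of their weights is explored numerically in [2]. These works do not say how many views are needed for a given accuracy, in which order they should be taken, or what is lost by not knowing the ratio.

For static objects, the resolution obtainable from finitely many views is classical [11, 12, 14]. For moving objects, Willis and Bresler [18] optimized the order of the views under a temporal bandlimit, and [9] treats partially separable models. Burger et al. [5] compared acquisition protocols numerically. Bubba et al. [4] obtained rates in Bregman distance for a shearlet prior with full or random angular data. In MRI the standard order is the golden-angle one [19], often combined with temporal total variation [7]. We know of no earlier matching upper and lower bounds, in terms of the number of views, for space-time BV classes.

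We give such bounds in the plane, for constant weights. Let $\mathcal N$ be the infimal convolution of the functionals $a_i\Phi+b_i\Psi$, with $a_1=\min_i a_i$ and $b_1\le Na_1$. Suppose that $N$ views are taken, $m$ at a time, with noise of $L^1$ norm at most $\delta\le1/a_1$. Up to powers of $\log N$, the smallest worst-case $L^1$ error on $\{\mathcal N\le1\}$ is

$$\frac1\Lambda+\sqrt{\frac{\delta}{a_1}},\qquad\text{where}\quad \Lambda=\min_i\Big(ma_i+\sqrt{Na_1b_i}\Big).\tag{1.3}$$

The variational model attains it with an explicit *multi-speed* schedule (Theorem 4.1). No schedule and no method does better, even if the sequence is known to lie in one of the individual balls $\{a_i\Phi+b_i\Psi\le1\}$, without knowing which (Theorem 5.1). In this sense infimal convolution is a near-optimal way to handle an unknown ratio. Formula (1.3) also gives the price of not knowing it: the product $a_1b_i$ mixes the weights of two different components, and only simultaneous views can offset this.

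Our second result concerns $m=1$, exact data, and sequences with $|u|\le1$ and $\Phi(u)+\Psi(u)\le1$. Up to logarithms, the optimal $L^p$ error is $N^{-1/(2p)}$, while that of the golden angle is $N^{-\min\{1/3,1/(2p)\}}$ (Theorems 6.1 and 6.2). To guarantee an $L^1$ error $\varepsilon$, the golden angle thus needs about $\varepsilon^{-3}$ views, whatever the reconstruction method. The multi-speed schedule needs about $\varepsilon^{-2}$.

*Outline of the paper:* Section 2 collects standard facts and Section 3 describes the model and the acquisition. We prove the upper bound in Section 4 and the lower bound in Section 5. Section 6 treats one view at a time and the golden angle.

## 2. Preliminaries.

Throughout, $\Omega$ is the open unit disc of $\mathbb R^2$, $\mathcal T=(0,1)$ and $Q=\mathcal T\times\Omega$. The seminorms (1.2) are finite on $\mathrm{BV}(Q)$, see [3, Lemma 2.1]. Functions on $\Omega$ are extended by zero. We write $\mathrm{TV}_x(f)$ for the variation inside $\Omega$ and $|Df|(\mathbb R^2)$ for that of the extension. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

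Set $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. The view of $f$ at angle $\theta$ is

$$R_\theta f(s)=\int_{\mathbb R}f(se_\theta+ye_\theta^\perp)\,dy .$$

We have $\|R_\theta f\|_1\le\|f\|_1$ and $\widehat{R_\theta f}(r)=\hat f(re_\theta)$, where $\hat f(\xi)=\int f(x)e^{-\mathrm ix\cdot\xi}dx$.

Fix an even $\varphi\in C_c^\infty(-2,2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. Let $P_\rho$ be the spatial Fourier multiplier with symbol $\varphi(|\xi|/\rho)$. In the next lemma, part (a) follows from the Poincaré inequality and the trace theorem [1]. Part (b) holds because the kernel of $P_1$ is a Schwartz function of integral one.

**Lemma 2.1.** *Let $f\in L^1(\Omega)$ and $\rho\ge1/2$.*

*(a) We have $\|f\|_1\le C|Df|(\mathbb R^2)$ and $|Df|(\mathbb R^2)\le\mathrm{TV}_x(f)+2\pi\|f\|_\infty$. If $f$ has mean zero, then $|Df|(\mathbb R^2)\le C\,\mathrm{TV}_x(f)$.*

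*(b) We have $\|f-P_\rho f\|_1\le C\rho^{-1}|Df|(\mathbb R^2)$. For $|x|\ge2$,*
$$|P_\rho f(x)|+|\nabla P_\rho f(x)|\le C\rho^{-2}|x|^{-4}\|f\|_1 .$$

We shall also use the elementary bounds

$$|\{\theta\in(0,\pi):|\sin\theta|<y\}|\le\pi y,\qquad \int_0^\pi\min\{1,(\rho\sin\theta)^{-2}\}\,d\theta\le \frac C\rho.\tag{2.1}$$

## 3. The variational model.

### 3.1. The regularizer.

**Definition 3.1.** *Let $a_i,b_i>0$ for $1\le i\le I$, labelled so that $a_1=\min_ia_i$. Set $F_i=a_i\Phi+b_i\Psi$ and*
$$\mathcal N(u)=(F_1\#\cdots\#F_I)(u)=\inf\Big\{\sum_iF_i(v_i):\ v_i\in\mathrm{BV}(Q),\ \sum_iv_i=u\Big\}.$$

This is a seminorm on $\mathrm{BV}(Q)$. For $I=2$ it is the regularizer of [3] with constant weights. We consider the classes

$$\mathcal B_0=\bigcup_i\{F_i\le1\}\ \subset\ \mathcal B=\{\mathcal N\le1\}.$$

### 3.2. Acquisition and fitting term.

Let $N=mn\ge2$. A *schedule* is a list of angles $\Theta=(\theta_\nu)_{0\le\nu<N}$. For $0\le j<n$, the views with indices in $V_j=\{jm,\dots,jm+m-1\}$ are recorded during $\mathcal T_j=(j/n,(j+1)/n)$. We write $j(\nu)=\lfloor\nu/m\rfloor$. The data and their norm are

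$$(\mathcal R_\Theta u)_\nu(t)=R_{\theta_\nu}u(t,\cdot)\quad(t\in\mathcal T_{j(\nu)}),\qquad \|g\|_\Sigma=\frac1m\sum_{\nu}\int_{\mathcal T_{j(\nu)}}\|g_\nu(t)\|_{L^1(\mathbb R)}\,dt .$$

Thus $\|\mathcal R_\Theta u\|_\Sigma\le\|u\|_{L^1(Q)}$. Given a noise level $\delta>0$, we consider

$$\inf_{v\in\mathrm{BV}(Q)}\ \|\mathcal R_\Theta v-g\|_\Sigma+\delta\,\mathcal N(v).\tag{$\mathcal P$}$$

For $\delta=0$, problem $(\mathcal P)$ means minimizing $\mathcal N$ subject to $\mathcal R_\Theta v=g$. Solutions exist by the direct method, as in [3, Section 4]. We only use that a solution does at least as well in $(\mathcal P)$ as the true sequence.

The smallest worst-case error on a class $\mathcal C$ is

$$E_p(\mathcal C,\Theta,\delta)=\inf_{\mathcal S}\ \sup\big\{\|\mathcal S(g)-u\|_{L^p(Q)}:\ u\in\mathcal C,\ \|g-\mathcal R_\Theta u\|_\Sigma\le\delta\big\},$$

where $\mathcal S$ ranges over all maps from data to sequences.

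**Definition 3.2.** *Let $\ell=\lceil\log_2N\rceil$. The multi-speed schedule $\Theta^*$ is*
$$\theta_{\ell q+k}=\frac{\pi q}{2^k},\qquad 0\le k<\ell,\quad q=0,1,2,\dots$$

It interleaves $\ell$ ordinary scans. Scan $k$ completes a half turn in $2^k$ steps.

A *step sequence* is one that equals a fixed image $u_j$ on each $\mathcal T_j$. For such a sequence,

$$\Phi(u)=\frac1n\sum_j\mathrm{TV}_x(u_j),\qquad\Psi(u)=\sum_j\|u_{j+1}-u_j\|_1,\qquad\|\mathcal R_\Theta u\|_\Sigma=\frac1N\sum_\nu\|R_{\theta_\nu}u_{j(\nu)}\|_1 .$$

**Lemma 3.1.** *For $u\in\mathrm{BV}(Q)$ and a.e. $\tau\in(0,1/n)$, let $u^\tau$ be the step sequence with frames $u(j/n+\tau,\cdot)$. The averages over $\tau$ of $\|u^\tau\|_{L^1(Q)}$, $\|\mathcal R_\Theta u^\tau\|_\Sigma$ and $\Phi(u^\tau)$ equal the same quantities for $u$. The average of $\Psi(u^\tau)$ is at most $\Psi(u)$.*

*Proof.* The first three quantities are integrals in time. The last average equals $n\int_0^{1-1/n}\|u(t+1/n,\cdot)-u(t,\cdot)\|_1\,dt$, which is at most $\Psi(u)$. □

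## 4. Error estimates.

Each band of spatial frequencies will be recovered from its own scan, over a time window proportional to the frequency. Frequency dependent windows are known in MRI as view sharing [16]. The difficulty is to control in $L^1$ the error caused by motion inside a window. It is resolved by the fact that a backprojection over an arc of *consecutive* angles has only a logarithmic $L^1$ norm.

### 4.1. Partial backprojections.

Let $\Delta_0=P_1$ and $\Delta_k=P_{2^k}-P_{2^{k-1}}$ for $k\ge1$. Denote their symbols by $\psi_k(|\xi|)$, and set

$$h_k(s)=\frac1{4\pi}\int_{\mathbb R}\psi_k(|r|)\,|r|\,e^{\mathrm irs}dr,$$
$$B_{k,\theta}f(x)=(h_k*R_\theta f)(x\cdot e_\theta)=\int h_k((x-y)\cdot e_\theta)f(y)\,dy .$$

Then $B_{k,\theta+\pi}=B_{k,\theta}$, and polar coordinates give $\Delta_k=\frac1\pi\int_0^\pi B_{k,\theta}\,d\theta$. The function $h_0$ is bounded. For $k\ge1$, scaling gives

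$$|h_k(s)|\le C4^k(1+2^k|s|)^{-3}.\tag{4.1}$$

Hence, for all $k\ge0$ and $f\in L^1(\mathbb R^2)$,

$$\|B_{k,\theta}f\|_{L^1(\Omega)}\le C2^k\|R_\theta f\|_1.\tag{4.2}$$

Let $M=2^{k_0}\ge16$ be a constant to be fixed, and $M_k=M2^k$. For a set $J$ of at most $M_k$ consecutive integers, define

$$B_{k,J}=\frac1{M_k}\sum_{q\in J}B_{k,\pi q/M_k}.$$

When $J$ has exactly $M_k$ elements, this operator does not depend on $J$ and we call it $\tilde\Delta_k$.

**Lemma 4.1.** *The convolution kernels of $\Delta_k$ and $\tilde\Delta_k$ differ by at most $Ce^{-M2^k}$ on $\{|z|\le3\}$, with $C$ independent of $M$. Consequently $M$ can be fixed so that*
$$\sum_{k\ge0}\|(\Delta_k-\tilde\Delta_k)f\|_{L^1(\Omega)}\le\tfrac12\|f\|_1\qquad\text{for all } f\in L^1(\Omega).\tag{4.3}$$

*Proof.* For $|z|\le3$, the function $\theta\mapsto h_k(z\cdot e_\theta)$ is entire and $\pi$-periodic. On the strip $|\operatorname{Im}\theta|\le1$ we have $|\operatorname{Im}(z\cdot e_\theta)|\le4$, so it is bounded there by $C4^ke^{8\cdot2^k}$. Its Fourier coefficient on $e^{2\mathrm iq\theta}$ is therefore at most $C4^ke^{8\cdot2^k-2|q|}$. The difference of the two kernels is the sum of the coefficients with $q\in M_k\mathbb Z\setminus\{0\}$. This is at most $C4^ke^{(8-2M)2^k}\le Ce^{-M2^k}$. □

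From now on $M$ is this absolute constant.

**Lemma 4.2.** *For every $k\ge0$, every $J$ as above and every $f\in L^1(\Omega)$,*
$$\|B_{k,J}f\|_{L^1(\Omega)}\le C(k+1)\min\big\{\|f\|_1,\ 2^{-k}|Df|(\mathbb R^2)\big\}.$$

*Proof.* For $k=0$ this follows from (4.2) and Lemma 2.1(a). Let $k\ge1$, and let $K_J$ and $\tilde K$ be the kernels of $B_{k,J}$ and $\tilde\Delta_k$. We claim that

$$\int_{|z|\le3}|K_J(z)|\,dz\le C(k+1).\tag{4.4}$$

By (4.1), the disc $|z|\le2^{-k}$ contributes at most $C$. Let $2^{-k}\le|z|\le3$ and $\lambda=2^k|z|$, so that $1\le\lambda\le M_k$. Choose $\theta_z$ with $z\cdot e_{\theta_z}=0$, and let $d$ be the distance in $\mathbb R/\pi\mathbb Z$. By (4.1),

$$|h_k(z\cdot e_\theta)|\le C4^k(1+\lambda\, d(\theta,\theta_z))^{-3}.$$

Let $D$ be the distance from $\theta_z$ to the nearer of the two extreme nodes $\pi q/M_k$, $q\in J$. The arc $\{d(\cdot,\theta_z)<D\}$ contains neither extreme node. So either all its nodes come from $J$, or none does. Thus one of $K_J(z)$ and $\tilde K(z)-K_J(z)$ involves only nodes at distance at least $D$ from $\theta_z$. Comparing the sum with an integral, we get

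$$|K_J(z)|\le|\tilde K(z)|+C4^k\Big(\frac{(1+\lambda D)^{-3}}{M_k}+\int_D^\infty\frac{dy}{(1+\lambda y)^{3}}\Big)\le|\tilde K(z)|+\frac{C4^k}{\lambda(1+\lambda D)^{2}}.$$

The integral of the last term over the direction of $z$ is at most $C4^k\lambda^{-2}=C|z|^{-2}$. Integration in $|z|\,d|z|$ gives $C(k+1)$. Also $\int_{|z|\le3}|\tilde K|\le C$, by Lemma 4.1 and because the kernels of the $\Delta_k$ are bounded in $L^1$. This proves (4.4).

From (4.4) and (4.2), every $G\in L^1(\mathbb R^2)$ satisfies

$$\|B_{k,J}G\|_{L^1(\Omega)}\le C(k+1)\|G\|_{L^1(|y|\le2)}+C2^k\|G\|_{L^1(|y|>2)} .$$

The choice $G=f$ gives the first bound. For the second, take $G=f-P_{2^{k-2}}f$. Since $\psi_k$ vanishes on $[0,2^{k-1}]$, we have $B_{k,J}G=B_{k,J}f$. By Lemma 2.1, the two norms of $G$ are at most $C2^{-k}|Df|(\mathbb R^2)$ and $C4^{-k}|Df|(\mathbb R^2)$. □

### 4.2. Stability.

The next inequality bounds a sequence by its data and by the variations of its components. Each component may use either of two bounds, which is what the infimal convolution requires.

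**Proposition 4.1.** *Let $0<\rho\le N/(M\ell)$ and $u=\sum_iv_i$ with $v_i\in\mathrm{BV}(Q)$. Then*
$$\|u\|_{L^1(Q)}\le C(1+\ell\rho)\|\mathcal R_{\Theta^*}u\|_\Sigma+C\sum_i\Big(\frac{\Phi(v_i)}\rho+\min\Big\{\frac{\ell^2\rho}N\Psi(v_i),\ \frac{\ell^3}m\Phi(v_i)\Big\}\Big).$$

*Proof.* Write $\mathcal R=\mathcal R_{\Theta^*}$.

*Step 1: reductions.* By Lemma 3.1 and the concavity of the minimum, we may assume that the $v_i$ are step sequences. Let $\bar u(t)$ be the mean of $u(t,\cdot)$ on $\Omega$. Since $\int f=\int R_\theta f$, we have $\|\bar u\|_{L^1(Q)}\le\|\mathcal Ru\|_\Sigma$, and hence $\|\mathcal R(u-\bar u)\|_\Sigma\le2\|\mathcal Ru\|_\Sigma$. Subtracting $\bar v_i$ from $v_i$ leaves $\Phi$ unchanged and at most doubles $\Psi$. We may therefore assume that all frames have mean zero.

If $\rho<1$, Lemma 2.1(a) concludes the proof. Otherwise define $K\ge0$ by $2^K\le\rho<2^{K+1}$.

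*Step 2: windows.* Fix $k\le K$. Since $\ell M_k\le N\le2^\ell$, we have $k+k_0<\ell$. Cover $\{0,\dots,N-1\}$ by windows of $\ell M_k$ consecutive indices, contained in this set, so that each index lies in at most two windows. Assign to each $\nu$ a window $W_k(\nu)$ containing it.

For a window $W$, let $W'$ be the set of its indices that belong to scan $k+k_0$. The corresponding angles are $M_k$ consecutive multiples of $\pi/M_k$. Thus every step sequence $v$ satisfies

$$\tilde\Delta_kv_{j(\nu)}=G_{k,\nu}v+A_{k,\nu}v,$$

where

$$G_{k,\nu}v=\frac1{M_k}\sum_{\mu\in W_k(\nu)'}B_{k,\theta_\mu}v_{j(\mu)},\qquad A_{k,\nu}v=\frac1{M_k}\sum_{\mu\in W_k(\nu)'}B_{k,\theta_\mu}\big(v_{j(\nu)}-v_{j(\mu)}\big).$$

The first term depends only on the data. Each window is assigned to at most $\ell M_k$ indices, so (4.2) gives

$$\frac1N\sum_\nu\|G_{k,\nu}u\|_{L^1(\Omega)}\le C\ell2^k\|\mathcal Ru\|_\Sigma.\tag{4.5}$$

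The second term is the error due to motion. We measure it by the seminorm

$$\alpha_k(v)=\frac1N\sum_\nu\|A_{k,\nu}v\|_{L^1(\Omega)}.$$

*Step 3: the temporal bound.* Write $v_{j(\nu)}-v_{j(\mu)}$ as a telescoping sum over the changes of frame between $\mu$ and $\nu$. A given change inside $W_k(\nu)$ occurs, always with the same sign, for exactly those $\mu$ that it separates from $\nu$. These $\mu$ are consecutive views of the scan. Hence $A_{k,\nu}v$ is a sum of terms $\pm B_{k,J}(v_{j+1}-v_j)$, one for each change inside $W_k(\nu)$. Each change lies in at most two windows, so Lemma 4.2 gives

$$\alpha_k(v)\le C(k+1)\frac{\ell M_k}N\sum_j\|v_{j+1}-v_j\|_1\le C\frac{\ell^22^k}N\Psi(v).\tag{4.6}$$

*Step 4: the spatial bound.* Let the frames of $v$ have mean zero. If $W_k(\nu)$ is contained in a single $V_j$, then $A_{k,\nu}v=0$. Otherwise write $A_{k,\nu}v=\tilde\Delta_kv_{j(\nu)}-G_{k,\nu}v$ and group the terms of $G_{k,\nu}v$ by frames. Each group has the form $B_{k,J}v_j$. Lemmas 4.2 and 2.1(a) give

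$$\|A_{k,\nu}v\|_{L^1(\Omega)}\le C(k+1)2^{-k}\sum_{j:\,V_j\cap W_k(\nu)\ne\emptyset}\mathrm{TV}_x(v_j).$$

A window that meets $V_j$ without being contained in it contains an endpoint of $V_j$. There are at most four such windows for each $j$. Therefore

$$\alpha_k(v)\le C(k+1)2^{-k}\frac{\ell M_k}N\sum_j\mathrm{TV}_x(v_j)\le C\frac{\ell^2}m\Phi(v).\tag{4.7}$$

*Step 5: conclusion.* For each $\nu$,

$$u_{j(\nu)}=(u_{j(\nu)}-P_{2^K}u_{j(\nu)})+\sum_{k\le K}(\Delta_k-\tilde\Delta_k)u_{j(\nu)}+\sum_{k\le K}\Big(G_{k,\nu}u+\sum_iA_{k,\nu}v_i\Big).$$

Take $L^1(\Omega)$ norms and average over $\nu$. The first term contributes at most $C\rho^{-1}\sum_i\Phi(v_i)$ by Lemma 2.1. The second is absorbed in the left-hand side by (4.3). For the rest, sum (4.5), (4.6) and (4.7) over $k\le K<\ell$. □

**Theorem 4.1 (Upper bound).** *Assume $b_1\le Na_1$ and $0\le\delta\le1/a_1$, and let $\Lambda$ be given by (1.3). Let $\mathcal N(u)\le1$ and $\|g-\mathcal R_{\Theta^*}u\|_\Sigma\le\delta$. Then every solution $\hat u$ of $(\mathcal P)$ for the schedule $\Theta^*$ satisfies*
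$$\|\hat u-u\|_{L^1(Q)}\le C\Big(\frac{\ell^3}\Lambda+\sqrt{\frac{\ell\delta}{a_1}}\Big).$$
*If $ma_i\le\sqrt{Na_1b_i}$ for all $i$, then $\ell^3$ can be replaced by $\ell$.*

*Proof.* Comparing $\hat u$ with $u$ in $(\mathcal P)$ gives $\mathcal N(\hat u)\le2$ and $\|\mathcal R_{\Theta^*}\hat u-g\|_\Sigma\le2\delta$. So $e=(\hat u-u)/3$ satisfies $\mathcal N(e)\le1$ and $\|\mathcal R_{\Theta^*}e\|_\Sigma\le\delta$. We bound every $e$ with these two properties. Set

$$\rho=\min\Big\{\frac{\Lambda}{2M\ell a_1},\ \frac1{\sqrt{\ell\delta a_1}}\Big\}.$$

Since $\Lambda\le ma_1+\sqrt{Na_1b_1}\le2Na_1$, Proposition 4.1 applies to any decomposition $e=\sum_iv_i$. We have

$$(1+\ell\rho)\delta\le2\sqrt{\frac{\ell\delta}{a_1}},\qquad\frac{\Phi(v_i)}\rho\le\frac{F_i(v_i)}{a_1\rho}\le C\Big(\frac\ell\Lambda+\sqrt{\frac{\ell\delta}{a_1}}\Big)F_i(v_i).$$

For each $i$, either $\sqrt{Na_1b_i}\ge\Lambda/2$ or $ma_i\ge\Lambda/2$. In the first case,

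$$\frac{\ell^2\rho}N\Psi(v_i)\le\frac{\ell\Lambda}{2MNa_1b_i}F_i(v_i)\le\frac{\ell}{\Lambda}F_i(v_i).$$

In the second, $\ell^3\Phi(v_i)/m\le2\ell^3F_i(v_i)/\Lambda$. Sum over $i$ and take the infimum over decompositions. Under the additional assumption, the first case holds for every $i$. □

## 5. Optimality.

We now construct, for an arbitrary schedule, a motionless pattern and a flickering sequence with exactly the same data. Fix a nonzero radial $\beta\in C_c^\infty(\{|x|<1/2\})$ with $\beta\ge0$. For $\rho\ge1$ and $\vartheta\in(0,\pi)$, set

$$w(x)=\beta(x)\cos(\rho\,x\cdot e_\vartheta).\tag{5.1}$$

Then $\mathrm{TV}_x(w)\le C\rho$ and $\|w\|_1\ge c_0$, with $c_0>0$ absolute.

### 5.1. Erasing finitely many views.

Products of directional operators are the classical source of functions with vanishing views [14]. We need a version that changes $w$ very little, however the angles cluster.

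**Lemma 5.1.** *Let $\theta_1,\dots,\theta_m$ be any angles. Set*
$$s_\nu=|\sin(\theta_\nu-\vartheta)|,\qquad S=\sum_{\nu=1}^m\frac1{\rho s_\nu},\qquad r=2\lceil\log(2m)\rceil+2 .$$
*There is $\tilde w\in C_c^\infty(\Omega)$ with $R_{\theta_\nu}\tilde w=0$ for all $\nu$ and*
$$\|w-\tilde w\|_1+\rho^{-1}\mathrm{TV}_x(w-\tilde w)\le C\min\{1,(rS)^2\}.$$

*Proof.* If $4rS>1/e$, take $\tilde w=0$. Otherwise let $\eta$ be the $r$-fold convolution of the uniform probability density on $[-1/r,1/r]$. It is supported in $[-1,1]$. Since $r$ is even, $0\le\hat\eta(y)\le\min\{1,(r/|y|)^r\}$. Set

$$d_\nu=\frac1{2S\rho s_\nu},\qquad T_\nu f(x)=\int f(x-yd_\nu e_{\theta_\nu}^\perp)\eta(y)\,dy,\qquad\tilde w=\prod_{\nu=1}^m(\mathrm{Id}-T_\nu)\,w .$$

The $T_\nu$ commute and $R_{\theta_\nu}T_\nu=R_{\theta_\nu}$, so all $m$ views of $\tilde w$ vanish. Since $\sum_\nu d_\nu=1/2$, we have $\tilde w\in C_c^\infty(\Omega)$.

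The product has symbol $\mathfrak m(\xi)=\prod_\nu(1-\hat\eta(d_\nu\xi\cdot e_{\theta_\nu}^\perp))\in[0,1]$. Write $\xi=\pm\rho e_\vartheta+\zeta$. If $|\zeta|\le1/(2S)$, then $|\zeta|\le\rho s_\nu/2$ and so $d_\nu|\xi\cdot e_{\theta_\nu}^\perp|\ge1/(4S)$ for every $\nu$. Hence

$$1-\mathfrak m(\xi)\le m(4rS)^r\le me^{-(r-2)}(4rS)^2\le16(rS)^2 .$$

If $|\zeta|>1/(2S)$, then $1-\mathfrak m(\xi)\le1\le4S^2|\zeta|^2$. In both cases $1-\mathfrak m(\xi)\le16(rS)^2(1+|\zeta|^2)$. As $\hat w(\xi)=\frac12\sum_\pm\hat\beta(\xi\mp\rho e_\vartheta)$, Plancherel's theorem gives

$$\|w-\tilde w\|_2+\rho^{-1}\|\nabla(w-\tilde w)\|_2\le C(rS)^2 .$$

We conclude by the Cauchy–Schwarz inequality on $\Omega$. □

The next estimate uses the truncation argument of Stein and Weiss [17].

**Lemma 5.2.** *With the same notation,*
$$\int_0^\pi\min\{1,(rS)^2\}\,d\vartheta\le\frac{C\tilde m}\rho,\qquad\text{where }\tilde m=m\log^2(2m).$$

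*Proof.* Let $Y>0$. By (2.1), the set of $\vartheta$ where some $s_\nu<1/Y$ has measure at most $\pi m/Y$. The terms $1/s_\nu$ with $s_\nu\ge2m/Y$ add up to at most $Y/2$. The range $1/Y\le s_\nu<2m/Y$ is covered by $\lceil\log_2(2m)\rceil$ dyadic ranges, and on each of them $\int s_\nu^{-1}d\vartheta\le2\pi$. Markov's inequality gives

$$\Big|\Big\{\vartheta:\sum_\nu s_\nu^{-1}>Y\Big\}\Big|\le\frac{Cm\log(2m)}Y .$$

Therefore $|\{rS>y\}|\le C\tilde m/(\rho y)$. The integral to be bounded equals $\int_0^12y\,|\{rS>y\}|\,dy$. □

### 5.2. The lower bound.

**Theorem 5.1 (Lower bound).** *For all weights as in Definition 3.1, every schedule $\Theta$ and every $0\le\delta\le1/a_1$,*
$$E_1(\mathcal B,\Theta,\delta)\ge E_1(\mathcal B_0,\Theta,\delta)\ge c\Big(\frac1{\Lambda\log^2(2m)}+\sqrt{\frac\delta{a_1}}\Big).$$

*Proof.* If two members of a class are compatible with the same datum, every method errs by at least half their distance on one of them. It suffices to obtain each term separately.

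*The sampling term.* For each frame $j$, apply Lemma 5.1 to the angles $\theta_\nu$, $\nu\in V_j$, and call the result $\tilde w_j$. By Lemma 5.2 we can choose $\vartheta$ so that

$$\frac1n\sum_j\Big(\|w-\tilde w_j\|_1+\rho^{-1}\mathrm{TV}_x(w-\tilde w_j)\Big)\le\frac{C\tilde m}\rho .$$

Let $v(t,\cdot)=w$ for all $t$, and let $v'$ be the step sequence with frames $w-\tilde w_j$. Then $\mathcal R_\Theta v=\mathcal R_\Theta v'$, and

$$\|v'\|_{L^1(Q)}\le\frac{C\tilde m}\rho,\qquad\Phi(v')\le C\tilde m,\qquad\Psi(v')\le2\sum_j\|w-\tilde w_j\|_1\le\frac{Cn\tilde m}\rho .$$

Let $i$ attain the minimum in (1.3), and take $\rho=C_1\tilde m+\sqrt{n\tilde mb_i/a_1}$. For a large absolute constant $C_1$, we have $\rho\ge1$ and $\|v-v'\|_{L^1(Q)}\ge c_0/2$. Since $\Psi(v)=0$ and $a_1\le a_i$,

$$F_1(v)+F_i(v')\le C\Big(a_1\rho+a_i\tilde m+\frac{b_in\tilde m}\rho\Big)\le C\big(a_i\tilde m+\sqrt{n\tilde ma_1b_i}\big)\le C\Lambda\log^2(2m).$$

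Dividing $v$ and $v'$ by this bound gives two members of $\mathcal B_0$ with the same data and the required distance.

*The noise term.* Let $\delta>0$ and $\rho=(a_1\delta)^{-1/2}\ge1$. Two integrations by parts along the lines give

$$\|R_\theta w\|_1\le C\min\{1,(\rho\sin(\theta-\vartheta))^{-2}\}.$$

By (2.1) there is $\vartheta$ for which the motionless sequence $w$ satisfies $\|\mathcal R_\Theta w\|_\Sigma\le C/\rho$. For small $c$, the sequence $v=cw/(a_1\rho)$ has $F_1(v)\le1$ and $\|\mathcal R_\Theta v\|_\Sigma\le\delta$. Both $v$ and $0$ are compatible with $g=0$, and $\|v\|_{L^1(Q)}\ge cc_0\sqrt{\delta/a_1}$. □

**Remark 5.1 (Choice of parameters).** Take the weights $(1,\kappa)$ and $(\kappa,1)$ suggested in [3], with $1\le\kappa\le N$. Up to logarithms, each of the two balls alone can be recovered from exact data with error at most $(\kappa N)^{-1/2}$, for every $m$. For their union, or for $\mathcal B$, we have $\Lambda=\min\{m+\sqrt{\kappa N},\ m\kappa+\sqrt N\}$. This gives three regimes.

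| Simultaneous views | Optimal error, up to logarithms |
|---|---|
| $m\le\sqrt N/\kappa$ | $N^{-1/2}$ |
| $\sqrt N/\kappa\le m\le\sqrt{N/\kappa}$ | $(m\kappa)^{-1}$ |
| $\sqrt{N/\kappa}\le m\le\sqrt{\kappa N}$ | $(\kappa N)^{-1/2}$ |

In the first regime, the prior $\mathcal N\le1$ is worth no more than the weaker prior $\Phi+\Psi\le1$. In the third, not knowing the ratio costs only logarithms.

**Remark 5.2 (Integrating detectors).** Suppose only the time averages of the data on each $\mathcal T_j$ are recorded. The operator is then $\mathcal R_\Theta\Pi$, where $\Pi u=n\int_0^{1/n}u^\tau d\tau$. Theorems 4.1 and 5.1 remain true with the extra term $1/(n\min_ib_i)$ inside the parentheses. For the upper bound, note that $\mathcal N(\Pi u)\le\mathcal N(u)$ by Lemma 3.1, and that $\|u-\Pi u\|_{L^1(Q)}\le\Psi(u)/n$. For the lower bound, a small multiple of $\sin(2\pi nt)/(n\min_ib_i)$ lies in $\mathcal B_0$ and has zero data.

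## 6. One view at a time and the golden angle.

In this section $m=1$, $n=N$, $\delta=0$ and $1\le p<\infty$. We consider

$$\mathcal C=\{u:\ \Phi(u)+\Psi(u)\le1,\ \|u\|_\infty\le1\},\qquad\omega_p(\Theta)=\sup\{\|u\|_{L^p(Q)}:\ u\in\mathcal C,\ \mathcal R_\Theta u=0\}.$$

Since $\mathcal C$ is convex and symmetric, $\omega_p(\Theta)\le E_p(\mathcal C,\Theta,0)\le2\omega_p(\Theta)$, see [13]. The upper bound is achieved by any element of $\mathcal C$ that fits the data. One such element is a minimizer of $\Phi+\Psi$ subject to $\mathcal R_\Theta v=g$ and $|v|\le1$.

### 6.1. The optimal order.

**Theorem 6.1.** *Every schedule satisfies $\omega_p(\Theta)\ge cN^{-1/(2p)}$. The multi-speed schedule satisfies $\omega_p(\Theta^*)\le C\ell^{1/p}N^{-1/(2p)}$.*

*Proof.* The proof of Theorem 4.1, with $I=1$ and $a_1=b_1=1$, gives $\omega_1(\Theta^*)\le C\ell/\sqrt N$. The upper bound follows from $\omega_p^p\le\omega_1$.

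For the lower bound we use a thin strip. Let $\chi\in C_c^\infty(-1/4,1/4)$ be a probability density and $\rho\ge1$. In the coordinates $y_1=x\cdot e_\vartheta$, $y_2=x\cdot e_\vartheta^\perp$, set

$$U=\chi(\rho y_1)\chi(y_2),\qquad w=\rho^{-2}\partial_1^2U,\qquad T_\theta f(x)=\int f(x-ye_\theta^\perp)\chi(y)\,dy .$$

Let $(\tau_1,\tau_2)$ be the coordinates of $e_\theta^\perp$, so that $|\tau_1|=|\sin(\theta-\vartheta)|$. With $\partial_\tau=\tau_1\partial_1+\tau_2\partial_2$,

$$T_\theta w=(\rho\tau_1)^{-2}(\partial_\tau-\tau_2\partial_2)^2T_\theta U .$$

We let $\partial_\tau$ fall on the kernel of $T_\theta$ and $\partial_2$ on $U$. Neither produces a factor $\rho$. Together with the trivial bound, this gives

$$\rho\|T_\theta w\|_1+\|\nabla T_\theta w\|_1\le C\min\{1,(\rho\tau_1)^{-2}\}.$$

By (2.1), choose $\vartheta$ so that the mean of the right-hand side over the angles of $\Theta$ is at most $C/\rho$. The step sequence $u_\nu=w-T_{\theta_\nu}w$ is supported in $\Omega$ and has zero data. It satisfies $\|u\|_\infty+\Phi(u)\le C$ and $\Psi(u)\le CN/\rho^2$.

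The part of $Q$ where $|y_1|<1/\rho$ has measure at most $4/\rho$, and the integral of $|u|$ over it is at least $c/\rho-C/\rho^2$. Take $\rho=C_2\sqrt N$ with $C_2$ large. Then a fixed multiple of $u$ lies in $\mathcal C$, and Hölder's inequality gives $\|u\|_{L^p(Q)}\ge c\rho^{-1/p}$. □

### 6.2. Constant increments.

For $\gamma\in\mathbb R$, let $\Theta^\gamma$ be the schedule $\theta_\nu=\pi\gamma\nu$. Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$. The number $\gamma$ is *badly approximable* if $\langle k\gamma\rangle\ge c_\gamma/k$ for some $c_\gamma>0$ and all $k\ge1$. The golden angle is the case $\gamma=(\sqrt5-1)/2$. In this subsection, constants in statements about a badly approximable $\gamma$ may depend on $c_\gamma$.

The obstruction is a faint, extended pattern whose views all coincide, up to a scalar factor, with those of one small spot. This is the mechanism behind the growth of the norms of powers of the Ahlfors–Beurling transform [6].

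**Lemma 6.1 (Resonance).** *For every integer $k\ge1$ there are Lipschitz functions $w,\sigma$, supported in $\{|x|\le1/2\}$, such that*
$$R_\theta w=\cos(2k\theta)\,R_\theta\sigma\quad\text{for all }\theta,$$
$$\|w\|_1\ge\frac ck,\qquad\|\sigma\|_1\le\frac C{k^2},\qquad\|w\|_\infty+\|\sigma\|_\infty+\mathrm{TV}_x(w)+\mathrm{TV}_x(\sigma)\le C .$$

*Proof.* Fix a nonzero real $\beta_0\in C_c^\infty(1/4,1/2)$ and let

$$w(x)=k^{-1}\beta_0(|x|)\cos(2k\arg x).$$

The bounds on $w$ are immediate. Define

$$Z(y)=\int_{\mathbb R}\beta_0(|z|)\Big(\frac z{|z|}\Big)^{2k}d\tau,\qquad z=\frac yk+\mathrm i\tau .$$

The symmetries $z\mapsto\bar z$ and $z\mapsto-z$ show that $Z$ is real and even. It vanishes for $|y|\ge k/2$. By rotation,

$$R_\theta w(s)=k^{-1}\cos(2k\theta)Z(ks).$$

Each derivative of $Z$ is an integral of the same form, with an amplitude supported in the same annulus. The derivatives of this amplitude with respect to $z$ are bounded uniformly in $k$, because $\partial_y=k^{-1}\partial_{\operatorname{Re}z}$. Moreover,

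$$\Big(\frac z{|z|}\Big)^{2k}=\frac{|z|^2}{2\mathrm iy}\,\partial_\tau\Big(\frac z{|z|}\Big)^{2k}.$$

Four integrations by parts bound $Z$ and its first three derivatives by $C(1+|y|)^{-4}$. Hence $H(y)=Z'(y)/y=\int_0^1Z''(\lambda y)\,d\lambda$ satisfies

$$|H(y)|+|H'(y)|\le C(1+|y|)^{-4}.$$

We define $\sigma$ by Abel inversion:

$$\sigma(x)=-\frac1{2\pi}\int_{\mathbb R}H\Big(\sqrt{k^2|x|^2+y^2}\Big)\,dy .$$

This function is Lipschitz, is bounded by $C$, and vanishes for $|x|\ge1/2$. Since $(1+|\cdot|)^{-4}$ is integrable on $\mathbb R^3$, we have $\|\sigma\|_1\le Ck^{-2}$ and $\|\nabla\sigma\|_1\le Ck^{-1}$. Finally, polar coordinates give

$$R_\theta\sigma(s)=-\frac1k\int_{k|s|}^\infty H(y)\,y\,dy=\frac1kZ(ks).\qquad\square$$

For the matching upper bound we work in $L^2$. Given $\rho\ge1$ and $f\in L^2(\Omega)$, define the seminorm

$$[f]_\theta=\Big(\int_{\mathbb R}|\widehat{P_\rho f}(re_\theta)|^2\,|r|\,dr\Big)^{1/2}.$$

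It vanishes when $R_\theta f=0$.

**Lemma 6.2.** *Let $\gamma$ be badly approximable. There is $A\ge2$ such that, for every set $W$ of $D\ge A\rho$ consecutive indices and every $f\in L^2(\Omega)$,*
$$\frac1D\sum_{\nu\in W}[f]_{\theta_\nu}^2\le C\|f\|_2^2,\qquad\|P_\rho f\|_2^2\le\frac CD\sum_{\nu\in W}[f]_{\theta_\nu}^2+\frac C{\rho^2}\|f\|_2^2 .$$

*Proof.* The angles $\theta_\nu$, $\nu\in W$, cut $\mathbb R/\pi\mathbb Z$ into arcs $J_\nu$, where $J_\nu$ starts at $\theta_\nu$. We claim that $c/D\le|J_\nu|\le C/D$. The lower bound follows from bad approximability. For the upper bound, Dirichlet's theorem gives a reduced fraction $q/k$ with $k\le D$ and $|\gamma-q/k|\le1/(kD)$. Necessarily $k\ge c_\gamma D$. Any $k$ consecutive angles then lie within $\pi/D$ of the $k$ points of a grid of step $\pi/k$, one for each point. This proves the claim.

Let $G=P_\rho f$, and regard $\Gamma(\theta)=\hat G(\cdot\,e_\theta)$ as an element of $L^2(\mathbb R,|r|dr)$. By Plancherel's theorem,

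$$\int_0^\pi\|\Gamma\|^2d\theta=4\pi^2\|G\|_2^2,\qquad\int_0^\pi\|\Gamma'\|^2d\theta=4\pi^2\|x^\perp\cdot\nabla G\|_2^2 .$$

Splitting at $|x|=2$ and using Lemma 2.1(b), we get $\|x^\perp\cdot\nabla G\|_2\le4\rho\|G\|_2+C\|f\|_2$. On each arc,

$$\int_{J_\nu}\big|[f]_\theta-[f]_{\theta_\nu}\big|^2d\theta\le|J_\nu|^2\int_{J_\nu}\|\Gamma'\|^2d\theta .$$

Summing over the arcs, we obtain

$$\Big|\Big(\sum_{\nu\in W}|J_\nu|\,[f]_{\theta_\nu}^2\Big)^{1/2}-2\pi\|G\|_2\Big|\le\frac CD\big(\rho\|G\|_2+\|f\|_2\big).$$

Both inequalities follow when $A$ is large. □

**Lemma 6.3.** *Let $\gamma$ be badly approximable, $u\in\mathcal C$ and $\mathcal R_{\Theta^\gamma}u=0$. If $N^{1/3}\le\rho\le N/(2A)$, then*
$$\|P_\rho u\|_{L^2(\mathcal T\times\mathbb R^2)}^2\le C\ell^2\rho/N .$$

*Proof.* First let $u$ be any step sequence with $|u|\le1$ and zero data. Choose $D=2^K\in[A\rho,2A\rho)$, so that $D\le N$. For a window $W=\{\mu,\dots,\mu+D-1\}$, let $\Psi_W$ be the sum of $\|u_{\nu+1}-u_\nu\|_1$ over $\nu,\nu+1\in W$.

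We use the dyadic chaining of Rademacher and Menshov [10]. For $\nu\in W$ put $\nu_h=\mu+2^h\lfloor(\nu-\mu)/2^h\rfloor$, so that $\nu_0=\nu$ and $\nu_K=\mu$. Since $[u_\nu]_{\theta_\nu}=0$,

$$[u_\mu]_{\theta_\nu}\le\sum_{h<K}[u_{\nu_h}-u_{\nu_{h+1}}]_{\theta_\nu}.$$

For fixed $h$, each nonzero difference here is one of the functions $f_q=u_{q+2^h}-u_q$, with $q\in W\cap(\mu+2^{h+1}\mathbb Z)$. These involve disjoint increments, and $\|f_q\|_2^2\le2\|f_q\|_1$. The first inequality of Lemma 6.2 gives

$$\frac1D\sum_{\nu\in W}[u_{\nu_h}-u_{\nu_{h+1}}]_{\theta_\nu}^2\le\sum_q\frac1D\sum_{\nu\in W}[f_q]_{\theta_\nu}^2\le C\sum_q\|f_q\|_2^2\le C\Psi_W .$$

By Minkowski's inequality and the second inequality of Lemma 6.2,

$$\|P_\rho u_\mu\|_2^2\le C\ell^2\Psi_W+C\rho^{-2}.$$

The same bound holds for every $\nu\in W$, because $\|u_\nu-u_\mu\|_2^2\le2\Psi_W$. Covering all indices by such windows, with overlap at most two, gives

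$$\|P_\rho u\|_{L^2(\mathcal T\times\mathbb R^2)}^2\le C\frac{\ell^2\rho}N\Psi(u)+\frac C{\rho^2}.$$

For general $u$, apply this to $u^\tau$ and average over $\tau$, using Lemma 3.1. Finally $\rho^{-2}\le\rho/N$. □

**Theorem 6.2 (Golden angle).**

*(a) If $\gamma$ is badly approximable, then for all $N\ge2$ and $1\le p<\infty$,*
$$c\,N^{-\min\{1/3,\,1/(2p)\}}\le\omega_p(\Theta^\gamma)\le C\,\ell^{5/3}N^{-\min\{1/3,\,1/(2p)\}}.$$

*(b) For every fixed real $\gamma$, $\ \limsup_{N\to\infty}N^{1/3}\omega_1(\Theta^\gamma)>0$.*

*Proof. Lower bounds.* Let $k$ satisfy $\langle k\gamma\rangle\le1/k$ and $k^3\ge N$. With $w,\sigma$ from Lemma 6.1, the step sequence

$$u_\nu=w-\cos(2\pi k\gamma\nu)\,\sigma$$

has zero data, and $\|u\|_\infty+\Phi(u)\le C$. The coefficient of $\sigma$ changes by at most $2\pi\langle k\gamma\rangle$ from one frame to the next. Hence $\Psi(u)\le CN/k^3\le C$. Also $\|u\|_{L^1(Q)}\ge c/k-C/k^2$. So there is an absolute constant $k_1$ such that

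$$\omega_1(\Theta^\gamma)\ge c/k\qquad\text{whenever }\langle k\gamma\rangle\le1/k\text{ and }k\ge\max\{k_1,N^{1/3}\}.\tag{6.1}$$

Every real $\gamma$ has infinitely many $k$ with $\langle k\gamma\rangle\le1/k$. Taking $N=k^3$ proves (b).

Now let $\gamma$ be badly approximable and $Y=\lceil c_\gamma^{-1}\max\{k_1,N^{1/3}\}\rceil$. Dirichlet's theorem gives $1\le k\le Y$ with $\langle k\gamma\rangle\le1/Y$, and then $k\ge c_\gamma Y$. By (6.1), $\omega_p\ge\omega_1/\pi\ge cN^{-1/3}$. Together with Theorem 6.1, this is the lower bound in (a).

*Upper bound.* Since $|u|\le1$ on $\mathcal C$, we may assume $N\ge16A^2$. Let $u\in\mathcal C$ have zero data. All norms below are on $Q$. We have $\|u-P_\rho u\|_\infty\le C$, and Lemma 2.1 gives $\|u-P_\rho u\|_1\le C/\rho$.

Put $\rho_h=2^hN^{1/3}$, and let $K\le\ell$ be the first index with $\rho_K\ge\sqrt N$. Lemma 6.3 applies to $\rho_0,\dots,\rho_K$. The lowest and the highest frequencies satisfy

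$$\|P_{\rho_0}u\|_{3/2}\le C\|P_{\rho_0}u\|_2\le C\ell N^{-1/3},\qquad\|u-P_{\rho_K}u\|_{3/2}\le C\rho_K^{-2/3}\le CN^{-1/3}.$$

For $h<K$, the inequality $\|f\|_{3/2}\le\|f\|_1^{1/3}\|f\|_2^{2/3}$ gives

$$\|(P_{\rho_{h+1}}-P_{\rho_h})u\|_{3/2}\le C\rho_h^{-1/3}\Big(\frac{\ell^2\rho_h}N\Big)^{1/3}=C\ell^{2/3}N^{-1/3}.$$

Summing, $\|u\|_{3/2}\le C\ell^{5/3}N^{-1/3}$. For $p\le3/2$ we conclude by Hölder's inequality. For $p\ge3/2$ we use $\|u\|_p\le\|u\|_{3/2}^{3/(2p)}$, which holds because $|u|\le1$. □

## 7. Conclusion.

For planar parallel-beam data and constant weights with $b_1\le Na_1$, the number $\Lambda$ in (1.3) gives the best worst-case accuracy from exact data, up to logarithms. The inf-convolution model reaches it with one schedule for all such weights, and the formula shows how many simultaneous views make up for an unknown space-time ratio. With one view at a time, the golden angle is near-optimal on bounded BV sequences in $L^p$ for $p\ge3/2$, which includes the mean square error. It loses a power of $N$ for $p<3/2$.

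These results compare the model with the best possible method, and do not assert that other regularizers fail to reach the same order. The logarithmic gaps remain open, as do time dependent weights, higher spatial dimensions and statistical noise.
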